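# Lower Bounds for the Lexicographic Push/Relabel Method for Submodular Flows and a Rule That Avoids Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujishige and Zhang extended the cost scaling push/relabel method to minimum-cost submodular flows, but their bounds grow linearly with the largest capacity $C$. We show that for the lexicographic choice of arcs this growth is real. On a network with six vertices, their procedure Refine, started from the greedy base, makes more than $3C$ pushes however the active vertices are selected. For feasible networks with $n$ vertices and $m\ge n$ arcs, parallel arcs allowed, the worst case over all vertex selections is $\Theta(nmC)$ pushes when $C\ge 2$ and $mC\ge 3n^2$. With adversarial vertex selection, an $\Omega(C)$ bound holds for every arc rule that is local in a sense defined below.

The cause is that pushes can create admissible cycles. Relabeling is not the cause, since no vertex is relabeled more than $3(n-1)$ times in a call. Pushing to the most recently relabeled admissible head prevents the cycles. For a feasible problem with a bounded base polyhedron and a known integral base, this gives an $O((n^3h+nm)\log(n\Gamma))$ algorithm, where $\Gamma$ bounds the integer costs and $h$ is the time to compute an exchange capacity.

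## 1. Introduction

This paper asks how far the push/relabel framework of S. Fujishige and X. Zhang [7] for the submodular flow problem [1] can be improved. For ordinary flows, a scaling phase of A. V. Goldberg and R. E. Tarjan [8] takes $O(n^2m)$ operations in any order. For submodular flows, [7] proves a bound of $12mC+1$ relabelings per vertex and mentions, without describing it, an implementation with $O(n^3mC)$ pushes. The one selection rule specified in [7], where it is used for 0-1 capacities, scans the heads of arcs in a fixed order. This lexicographic device goes back to P. Schönsleben [14] and to E. L. Lawler and C. U. Martel [11]. For problems without costs it gives strongly polynomial push/relabel algorithms [3, 6].

We show in Section 4 that with costs and general capacities it fails. A bad order cannot be repaired by the selection of vertices (Theorem 4.1). On suitable networks almost every order is bad (Corollary 4.2). No local arc rule is polynomial under all vertex selections (Theorem 4.4). The lexicographic rule can take $\Omega(nmC)$ pushes (Theorem 4.5), and Section 5 proves an upper bound of $O(nmC+n^3)$. We know of no earlier superpolynomial lower bound for this framework. These results do not affect the 0-1 algorithm of [7].

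Section 6 shows that the same operations, in a different order, take $O(n^3h+nm)$ time per phase. In the exchange capacity model, the best published bounds we know are $O(n^4h\log\Gamma)$, $O(n^4h\log C)$ and $O(n^6h\log n)$ [2, 5, 9, 10]. Our bound gains a factor of at least $n/\log n$ over the first of these. The randomized cutting plane method of [12] uses an evaluation oracle and its bound depends on $\log C$, so it is not directly comparable.

## 2. Definitions and Preliminaries

Our notation follows [4, 7]. Let $V$ be a set of $n$ elements. A *submodular system* $(\mathcal D,f)$ consists of a family $\mathcal D\subseteq 2^V$ that contains $\emptyset$ and $V$ and is closed under union and intersection, and a submodular function $f$ on $\mathcal D$ with $f(\emptyset)=0$. Its *bases* are the vectors in
$$\mathrm B(f)=\{z\in\mathbf R^V\mid z(V)=f(V),\ z(X)\le f(X)\ (X\in\mathcal D)\}.$$
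A set $X\in\mathcal D$ is *tight* for a base $z$ if $z(X)=f(X)$. Unions and intersections of tight sets are tight, and $\mathrm{dep}(z,y)$ denotes the smallest tight set containing $y$.

Let $\chi_x$ be the unit vector of $x$. For $x\neq y$, the *exchange capacity* is
$$\tilde c(z,y,x)=\sup\{\alpha\mid z+\alpha(\chi_y-\chi_x)\in \mathrm B(f)\}.$$
It is positive exactly when $x\in\mathrm{dep}(z,y)$. In that case we call $(x,y)$ an *exchange arc* with this capacity.

**Lemma 2.1** ([7, Lemmas 2.1 and 2.3]): *Let $z$ be a base.*

(i) *If $x\in\mathrm{dep}(z,y)$ and $y\in\mathrm{dep}(z,w)$, then $x\in\mathrm{dep}(z,w)$.*

(ii) *If $z'=z+\alpha(\chi_v-\chi_u)$ is a base, $\alpha>0$, and $w\in\mathrm{dep}(z',s)-\mathrm{dep}(z,s)$, then $u\in\mathrm{dep}(z,s)$ and $w\in\mathrm{dep}(z,v)$.* □

The next lemma is a form of the substitutes property of base polyhedra (see [13]). We include a direct proof.

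**Lemma 2.2:** *Let $z,z'$ be bases and let $q,q':V\to\mathbf Z$. Suppose that for every integer $j$ the set $S_j=\{q\ge j\}$ is tight for $z$ and the set $S'_j=\{q'\ge j\}$ is tight for $z'$. Then $X=\{q'>q\}$ satisfies $z(X)\le z'(X)$.*

Proof: If $T$ is tight for $z$ and $S\in\mathcal D$, then
$$z(S-T)\le f(S\cup T)-f(T)\le f(S)-f(S\cap T).$$
Apply this to $z$ with $S=S_j\cap S'_{j+1}$ and $T=S_{j+1}$, and to $z'$ with $S=S_j\cap S'_j$ and $T=S'_{j+1}$. We get
$$\begin{aligned}
z(X\cap\{q=j\})&\le f(S_j\cap S'_{j+1})-f(S_{j+1}\cap S'_{j+1}),\\
z'((V-X)\cap\{q'=j\})&\le f(S_j\cap S'_j)-f(S_j\cap S'_{j+1}).
\end{aligned}$$
The sum over all $j$ telescopes to $z(X)+z'(V-X)\le f(V)=z'(V)$. □

All our examples use one type of system. For a function $\psi$ on the arcs of a directed graph, let $\partial\psi(x)$ be the outflow minus the inflow at $x$. Given an oriented forest $H$ on $V$ and a vector $b\in\mathbf Z^V$, the *forest system* $(H,b)$ is defined by
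$$\mathcal D=\{X\subseteq V\mid\text{no arc of }H\text{ enters }X\},\qquad f(X)=b(X).$$

**Lemma 2.3:** *The bases of $(H,b)$ are the vectors $z=b-\partial\psi$ with $\psi\ge0$ on the arcs of $H$, and $z$ determines $\psi$. The only extreme base is $b$. A pair $(x,y)$ is an exchange arc if and only if $H$ contains a path from $x$ to $y$ on which every arc traversed backward has $\psi>0$. Its capacity is the minimum of $\psi$ over these backward arcs, or $+\infty$ if there are none.*

Proof: A component of $H$ and its complement both belong to $\mathcal D$. Hence, for a base $z$, the vector $b-z$ sums to zero on each component, and so equals $\partial\psi$ for a unique $\psi$. If $X$ is the component of $H-a$ containing the tail of $a$, then $X\in\mathcal D$ and $\psi(a)=b(X)-z(X)\ge0$. Conversely, $\psi\ge0$ implies $\partial\psi(X)\ge 0$ for all $X\in\mathcal D$. Thus $\mathrm B(f)$ is a pointed cone with apex $b$. Adding $\alpha(\chi_y-\chi_x)$ to $z$ changes $\psi$ by sending $\alpha$ units along the path from $x$ to $y$, which gives the remaining assertions. □

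## 3. Procedure Refine and Its Selection Rules

A *network* consists of the following data:

- a loopless directed graph $(V,A)$ with $m$ arcs;
- integer capacities $\underline c\le\bar c$ and integer costs $\gamma$ on $A$;
- an integer-valued submodular system on $V$ with $f(V)=0$.

Put $C=\max_a(|\underline c(a)|+|\bar c(a)|)$ and $\Gamma=\max_a|\gamma(a)|$, and assume $\Gamma\ge1$. A *submodular flow* is a function $\varphi$ with $\underline c\le\varphi\le\bar c$ and $\partial\varphi\in\mathrm B(f)$. We seek one of minimum cost. The network is *feasible* if it has a submodular flow.

A *pseudoflow* is a pair $(\varphi,z)$ with $\underline c\le\varphi\le\bar c$ and $z\in\mathrm B(f)$. Its *excess* is $e=z-\partial\varphi$, and $x$ is *active* if $e(x)>0$. We identify a submodular flow $\varphi$ with $(\varphi,\partial\varphi)$. The auxiliary network of a pseudoflow has three kinds of arcs:

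- a *forward* copy of each $a\in A$ with $\varphi(a)<\bar c(a)$, of capacity $\bar c(a)-\varphi(a)$ and cost $\gamma(a)$;
- a *backward* copy of each $a\in A$ with $\varphi(a)>\underline c(a)$, of capacity $\varphi(a)-\underline c(a)$ and cost $-\gamma(a)$;
- the exchange arcs of $z$, of cost $0$.

For a potential $p:V\to\mathbf R$, the *reduced cost* $\gamma_p$ of an arc $(x,y)$ is its cost plus $p(x)-p(y)$. The pseudoflow is *$\varepsilon$-optimal* for $p$ if all auxiliary arcs have $\gamma_p\ge-\varepsilon$. An auxiliary arc with $\gamma_p<0$ is *admissible*.

The algorithm of [7] starts with $p\equiv0$ and $\varepsilon=\Gamma$. While $\varepsilon\ge1/n$, it halves $\varepsilon$ and calls the following procedure.

**Procedure Refine$(\varepsilon,L,p)$**

**Input:** A positive integer $L$ and a potential $p\in(\varepsilon\mathbf Z)^V$ for which some submodular flow is $2\varepsilon$-optimal.

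**Step 0:** Let $z$ be the extreme base of maximum $p$-weight found by the greedy algorithm. Put $\varphi(a)=\bar c(a)$ if $\gamma_p(a)<0$, and $\varphi(a)=\underline c(a)$ otherwise.

**Step 1:** As long as possible, select an active vertex $x$ that has been relabeled fewer than $L$ times, and do the following.

(1-1) If no admissible arc leaves $x$, *relabel* $x$ by putting $p(x)\leftarrow p(x)-\varepsilon$.

(1-2) Otherwise choose an admissible arc $(x,y)$ and *push* on it the minimum $\alpha$ of $e(x)$ and its capacity. On a forward or backward arc this changes $\varphi$ by $\pm\alpha$ (Push1). On an exchange arc it adds $\alpha(\chi_y-\chi_x)$ to $z$ (Push2).

(End)

A push is *saturating* if $\alpha$ equals the capacity. The *height* $d(x)$ is the number of times $x$ has been relabeled in the current call. The vectors $\varphi$ and $z$ remain integral throughout.

**Lemma 3.1** ([7, Lemmas 3.5 and 4.2–4.5]): *Step 0 leaves no admissible arc, and Step 1 maintains an $\varepsilon$-optimal pseudoflow. If no vertex is active, then $\varphi$ is a submodular flow, and it is optimal when $\varepsilon<1/n$.* □

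The next facts are also taken from [7], where they appear in the proofs of Lemmas 6.1 and 6.6 for 0-1 capacities.

**Lemma 3.2:**

(i) *After $x$ is relabeled, no admissible arc enters $x$, and every newly admissible arc leaves $x$.*

(ii) *Push1 creates no admissible arc.*

(iii) *If Push2 on $(u,v)$ creates an admissible arc $(w,s)$, then $s\ne v$, and $(u,s)$ and $(w,v)$ were admissible exchange arcs before the push.*

(iv) *No vertex is both the head and the tail of admissible exchange arcs.*

Proof: Relabeling $x$ raises the reduced costs of arcs entering $x$ by $\varepsilon$ and lowers only those of arcs leaving $x$. This gives (i). Push1 can create only the reverse of an admissible arc, which gives (ii).

In (iii), Lemma 2.1(ii) and $\varepsilon$-optimality give
$$p(u)\ge p(s)-\varepsilon=p(w)\ge p(v)-\varepsilon=p(u).$$
Equality holds throughout, so both pairs were admissible exchange arcs. Since $(w,v)$ existed and $(w,s)$ did not, $s\ne v$.

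If (iv) failed, Lemma 2.1(i) would give an exchange arc of reduced cost $-2\varepsilon$. □

Refine leaves two choices open: the *vertex selection* in Step 1 and the *arc rule* in (1-2). We consider two arc rules based on a list of $V$. Write $x\prec y$ if $x$ precedes $y$ in the list.

Each vertex $x$ keeps a final segment $Q(x)$ of the list, initially all of $V$. When $x$ is selected, it repeatedly discards the first member of $Q(x)$ as long as no admissible arc goes from $x$ to that member. If $Q(x)$ becomes empty, then $x$ is relabeled and $Q(x)$ is reset to $V$. Otherwise $x$ pushes on an admissible arc to the first member of $Q(x)$.

- Under the *lexicographic rule*, the list is a given indexing of $V$ and never changes. This is the rule of [7, Section 6].
- Under the *move-to-front rule*, a relabeled vertex $x$ is also moved to the front of the list and deleted from $Q(y)$ for all $y\neq x$.

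**Lemma 3.3:** *Under either rule, the head of every admissible arc leaving $x$ lies in $Q(x)$. Thus relabelings are legal, and each push goes to the earliest head of an admissible arc. While the height of $x$ is unchanged, each arc leaving $x$ has at most one saturating push.*

Proof: Discarding, relabeling and Push1 preserve the first assertion, by Lemma 3.2(i) and (ii). Suppose that Push2 on $(u,v)$ creates an admissible arc $(w,s)$. By Lemma 3.2(iii), $s\in Q(u)-\{v\}$ and $v\in Q(w)$. As $v$ is first in $Q(u)$, we have $v\prec s$. Hence $s$ belongs to $Q(w)$ and is not its first member.

After a saturating push from $x$ to $y$, and until $x$ is relabeled, $y$ is either first in $Q(x)$ or outside $Q(x)$. By the preceding paragraph, no admissible arc from $x$ to $y$ is created during this time. □

## 4. Lower Bounds on the Number of Pushes

Every network in this section has a forest system $(H,b)$, lower capacities $0$, costs in $\{0,1,2,3,4\}$, and $\Gamma=4$. We examine the first call of Refine. It has $\varepsilon=2$ and, by Lemma 2.3, starts with $\varphi=0$, $\psi=0$ and $e=b$.

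Since $p=-2d$, admissibility is decided as follows. For an arc $(x,y)\in A$ of cost $\gamma$,
$$\begin{aligned}
&\text{its forward copy, if present, is admissible iff } d(x)-d(y)>\gamma/2,\\
&\text{its backward copy, if present, is admissible iff } d(x)-d(y)<\gamma/2.
\end{aligned}\tag{4.1}$$
An exchange arc $(x,y)$ is admissible iff $d(x)=d(y)+1$. To *raise* a vertex to a given height means to relabel it until it has that height.

**Theorem 4.1:** *For every integer $M\ge2$ there is a feasible indexed network with six vertices, five arcs, $\Gamma=4$ and $C=M$ on which the first call of Refine with the lexicographic rule makes more than $3M$ pushes, for every $L\ge3$ and every vertex selection.*

Proof: Index the vertices as
$$t\prec u\prec y\prec v\prec s\prec w.$$
Let $H$ have the arcs $(u,s),(u,v),(v,w)$. Put $b(v)=M$, $b(t)=-M$, and $b=0$ elsewhere. The arcs of $A$ are as follows.

| arc | $(w,y)$ | $(y,s)$ | $(s,u)$ | $(v,t)$ | $(w,t)$ |
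|---|---|---|---|---|---|
| cost | 3 | 1 | 0 | 2 | 4 |
| capacity | $M$ | $M$ | $M$ | $M-1$ | 1 |

Saturating the two arcs into $t$ gives a submodular flow, with $\psi(v,w)=1$.

In the part of the run described below, exactly one vertex is active at any time, so the vertex selection is forced. Each row of the next table gives the active vertex, the height at which it first has an admissible arc, the heads of its admissible arcs, and the resulting push. The entries follow from (4.1) and Lemma 2.3.

| vertex | height | admissible heads | push |
|---|---|---|---|
| $v$ | 1 | $w$ (exchange) | $M$ to $w$, so $\psi(v,w)=M$ |
| $w$ | 2 | $y$ (forward), $v$ (exchange) | $M$ to $y$ |
| $y$ | 1 | $s$ (forward), $w$ (backward) | $M$ to $s$ |
| $s$ | 1 | $u$ (forward), $y$ (backward) | $M$ to $u$ |
| $u$ | 2 | $v$ (exchange), $s$ (exchange and backward) | $M$ to $v$, so $\psi(u,v)=M$ |
| $v$ | 2 | $t$ (forward), $s$ (exchange) | $M-1$ to $t$ |
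| $v$ | 2 | $s$ (exchange) | $1$ to $s$, so $\psi(u,v)=M-1$ |

Now $e(s)=1$ and $e(t)=-1$. The heights are $d(s)=d(y)=1$ and $d(u)=d(v)=d(w)=2$.

The only admissible arc leaving $s$ is the backward arc to $y$. The only one leaving $y$ is the backward arc to $w$. The only one leaving $w$ is the exchange arc to $s$, which corresponds to the path $w,v,u,s$ of $H$ and has capacity $\min\{\psi(v,w),\psi(u,v)\}=M-1$.

The unit of excess therefore goes around the cycle $s,y,w,s$. One circuit lowers each of $\varphi(y,s)$, $\varphi(w,y)$, $\psi(v,w)$ and $\psi(u,v)$ by one. It changes no height and creates no other admissible arc leaving $s$, $y$ or $w$. Hence $M-1$ circuits are made, and there are at least $7+3(M-1)$ pushes. □

The decisive push is the one on $(u,v)$. It creates the arc $(w,s)$ and thereby closes an admissible cycle, which cannot happen in the algorithm of [8].

**Corollary 4.2:** *Take $k$ disjoint copies of this network and any $L\ge 3$.*

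(i) *For all but a fraction $(179/180)^k$ of the indexings, the lexicographic rule makes more than $3M$ pushes under every vertex selection.*

(ii) *If each push instead uses a uniformly random admissible arc leaving the selected vertex, then under any vertex selection more than $3M$ pushes are made with probability at least $1-(47/48)^k$.*

Proof: The copies do not interact. The table uses only the relations $u\prec y\prec v\prec s\prec w$ and $t\prec s$, which hold for $4$ of the $720$ orders of one copy. Random choices follow the table with probability $2^{-4}\cdot3^{-1}$. In both cases the events for different copies are independent. □

We next allow the arc rule to be designed for the given network, and let an adversary select the vertices.

**Definition 4.3:** An arc rule is *local* if its choice at $x$, or the distribution of that choice, depends only on the following:

- the whole network, its indexing, and $\varepsilon$;
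- the current $p$ and $z$;
- the auxiliary arcs leaving $x$, their capacities, and the excesses at their ends;
- the earlier pushes from $x$.

Examples are fixed lists chosen separately for each vertex, round robin, largest capacity, most negative reduced cost, and smallest excess at the head.

**Theorem 4.4:** *For every integer $M\ge2$ there is a feasible network with eight vertices, six arcs, $\Gamma=4$ and $C=3M$ with the following property. For every $L\ge4$ and every local arc rule, some vertex selection makes the first call of Refine perform at least $M$ pushes. For a randomized rule this holds with probability at least $1/2$.*

Proof: The vertices are $u$, $t$, and $v_i,w_i,x_i$ for $i=1,2$. The arcs of $H$ are $(u,v_1)$, $(u,v_2)$, $(w_1,v_2)$ and $(w_2,v_1)$. For $i=1,2$, the set $A$ contains the following arcs.

| arc | $(w_i,v_i)$ | $(x_i,v_i)$ | $(v_i,t)$ |
|---|---|---|---|
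| cost | 3 | 4 | 4 |
| capacity | $M$ | $M$ | $3M$ |

Put
$$b(u)=b(x_i)=M,\quad b(w_i)=M+1,\quad b(v_i)=1-M,\quad b(t)=-3M-4.$$
For feasibility, take $\psi(u,v_1)=M$, $\psi(w_i,v_{3-i})=M+1$, $\varphi(x_i,v_i)=M$, $\varphi(v_1,t)=2M+2$ and $\varphi(v_2,t)=M+2$, with all other values zero.

Consider the following sequence $E_1$ of operations.

1. Raise $x_1$ and $x_2$ to height 3, and push $M$ from $x_2$ to $v_2$. Now $e(v_2)=1$. Raise $v_2$ to height 2.
2. Raise $w_1$ to height 2 and saturate $(w_1,v_1)$. Now $e(w_1)=e(v_1)=1$.
3. Raise $w_1$ to height 3, then $v_1$ to height 2, and then $w_2$ and $u$ to height 3.

By (4.1), all these operations are legal, and each of the two pushes uses the only admissible arc leaving its tail. So every arc rule follows $E_1$ when the vertices are selected in this order.

At the end, $z=b$. The heights are $0$ at $t$, $2$ at $v_1$ and $v_2$, and $3$ elsewhere. Also $e(u)=M$ and $e(v_1)=e(v_2)=1$. The vertex $u$ has made no push, and the arcs leaving it are the admissible exchange arcs $(u,v_1)$ and $(u,v_2)$, both of infinite capacity.

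Let $E_2$ be obtained from $E_1$ by interchanging the subscripts 1 and 2. If $u$ is selected next, a local rule has the same information after $E_1$ as after $E_2$. By symmetry we may assume that it chooses $(u,v_2)$ with probability at least $1/2$. Run $E_1$, select $u$, and suppose that this choice is made, so that $\psi(u,v_2)=M$.

Select $v_2$ twice. It first returns $M$ units to $x_2$ on its only admissible arc, and is then relabeled to height 3. From now on select only active members of $\{v_1,w_1\}$.

Write $\alpha=\varphi(w_1,v_1)$ and $\beta=\psi(u,v_2)$. Both equal $M$ at present. While both are positive, the only admissible arcs leaving $v_1$ and $w_1$ are the backward arc $(v_1,w_1)$, of capacity $\alpha$, and the exchange arc $(w_1,v_1)$, of capacity $\beta$. The excesses are
$$e(v_1)=1+\alpha-\beta\ge0,\qquad e(w_1)=1+\beta-\alpha\ge0.$$
Thus $|\alpha-\beta|\le1$, and each selection is a push that lowers $\alpha+\beta$ by at most 2. This continues until $\alpha+\beta\le1$, which takes at least $M$ pushes. □

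In the third example a long admissible cycle is rebuilt after every two levels of height.

**Theorem 4.5:** *Let $k\ge2$ be even, and let $r,M$ be positive integers with $rM>k$. There is a feasible indexed network with $n=2k+4$, $m=r(2k+1)$, $C=2M$ and $\Gamma=4$ on which, for every $L>3k$, some vertex selection makes the first call of Refine with the lexicographic rule perform at least*
$$k(k+1)rM\ \ge\ nmC/16$$
*pushes. If $r=1$, the network has no parallel arcs.*

Proof: Put $D=rM$. The vertices are $u,v,y_0,\dots,y_k,t_0,\dots,t_k$, and we write $w=y_0$ and $s=y_k$. As in Theorem 4.1, the arcs of $H$ are $(u,s),(u,v),(v,w)$. The set $A$ contains $r$ parallel copies of each of the following arcs:

- $(y_0,y_1)$, of cost 4 and capacity $M$;
- $(y_{i-1},y_i)$ for $2\le i\le k$, of cost 2 and capacity $M$;
- $(w,t_k)$, and $(t_i,t_{i-1})$ for $1\le i\le k$, of cost 4 and capacity $2M$.

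Put
$$b(u)=b(v)=D,\quad b(s)=-D,\quad b(w)=b(t_1)=\dots=b(t_k)=1,\quad b(t_0)=-(D+k+1),$$
and $b=0$ elsewhere. For feasibility, take $\psi(u,s)=\psi(v,w)=D$ and send all remaining excess along $w,t_k,\dots,t_0$. This is possible because $D+k+1\le2D$.

The indexing is
$$u,\ y_{k-1},y_{k-3},\dots,y_1,\ v,\ y_k,y_{k-2},\dots,y_0,\ t_0,\dots,t_k.$$
It satisfies
$$y_1\prec v,\qquad y_{i+1}\prec y_{i-1}\ \ (1\le i<k),\qquad u\prec y_{k-1},\qquad v\prec s.\tag{4.2}$$

First raise $t_i$ to height $3i$ for $i=1,\dots,k$, in this order. These vertices are not selected again in the part of the run we describe. All other heights will be at most $2k+2\le3k$. Hence the arcs $(w,t_k)$ are never admissible, and the limit $L$ does not interfere.

Next raise $w$ to height 1. Raise $v$ to height 2 and push $D$ from $v$ to $w$. Raise $u$ to height 1 and push $D$ from $u$ to $s$. Neither push has an alternative. We are now in the following state with $g=0$.

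> **State $\Sigma(g)$.** The heights are $d(y_i)=g$ for $1\le i\le k$, $d(u)=d(w)=g+1$, and $d(v)=g+2$. We have $\varphi=0$, $\psi(u,s)=\psi(v,w)=D$ and $\psi(u,v)=0$. The excess is $D+1$ at $w$ and zero at $u,v,y_1,\dots,y_k$.

From $\Sigma(g)$ we proceed as follows. In steps 1–4, the vertex being raised has no admissible arc until it reaches the stated height, and the choice of head then follows from (4.2).

1. Raise $w$ to $g+3$. The admissible heads are $y_1$ and $v$. Saturate the $r$ arcs to $y_1$, leaving one unit at $w$.
2. For $i=1,\dots,k-1$, raise $y_i$ to $g+2$. The admissible heads are $y_{i+1}$ and $y_{i-1}$. Saturate the $r$ arcs to $y_{i+1}$.
3. Raise $s$ to $g+2$. The admissible heads are $u$ and $y_{k-1}$. Push $D$ on the exchange arc $(s,u)$, making $\psi(u,s)=0$.
4. Raise $u$ to $g+3$. The admissible heads are $v$ and $s$. Push $D$ to $v$, making $\psi(u,v)=D$.
5. The arcs leaving $v$ go to $u$, $w$ and $s$, none of which is lower than $v$. Relabel $v$ once, to height $g+3$.
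6. Now $u,v,w$ have height $g+3$, and $y_1,\dots,y_k$ have height $g+2$. The only admissible arc leaving $w$ is the exchange arc $(w,s)$, of capacity $D$. For $i\ge 1$, the only admissible arcs leaving $y_i$ are backward arcs to $y_{i-1}$. Keep selecting the vertex that holds the unit left at $w$. This unit goes $D$ times around the cycle $w,y_k,\dots,y_1,w$, using $(k+1)D$ pushes. Afterwards $\varphi=0$, $\psi(u,v)=\psi(v,w)=0$ and $\psi(u,s)=D$.
7. The only arc leaving $v$ is now $(v,w)$. Relabel $v$ to height $g+4$ and push $D$ to $w$.

The result is $\Sigma(g+2)$. Repeating this for $g=0,2,\dots,2k-2$ gives at least $k(k+1)D$ pushes. Finally, $16k(k+1)\ge2(2k+4)(2k+1)$ for $k\ge2$. □

The unboundedness of $\mathrm B(f)$ is not essential in these examples. For $K\ge2\sum_x|b(x)|$, consider the submodular function
$$f_K(X)=b(X)+K\,|\{\text{arcs of }H\text{ entering }X\}|\qquad(X\subseteq V).$$
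Its bases are the vectors $b-\partial\psi$ with $0\le\psi\le K$. The greedy algorithm returns $b$ for any order in which all arcs of $H$ go forward, and the indexings in Theorems 4.1 and 4.5 are such orders. Starting from $b$, the runs above never reach the bound $K$, so they are unchanged.

Theorem 4.1 fixes the indexing, while Theorems 4.4 and 4.5 use an adversarial vertex selection. We do not settle the case in which the indexing and the vertex selection are both chosen to suit the instance.

## 5. The Numbers of Relabeling and Push Operations

We first remove the capacities from the bound on relabelings in [7, Theorem 5.4]. For ordinary flows the following result is due to [8], and related proximity results for submodular flows appear in [5, 10]. The adjustment of the potential in the proof extends [7, Lemma 6.8].

**Theorem 5.1:** *In any execution of Refine on a valid input, every height is at most $3(n-1)$. Hence, if $L\ge3n-2$, the procedure can stop only at an $\varepsilon$-optimal submodular flow.*

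Proof: Let $p'$ be the input potential, let $\varphi'$ be a submodular flow that is $2\varepsilon$-optimal for $p'$, and put $z'=\partial\varphi'$. Let $(\varphi,z)$ and $p=p'-\varepsilon d$ be the current pseudoflow and potential. A vertex is still active just after it is relabeled, so it suffices to bound the heights of active vertices.

Suppose that $x$ is active and $d(x)>3(n-1)$. The excesses sum to zero, so some vertex has negative excess. Every such vertex has height 0, because a nonnegative excess never becomes negative. Among the at most $n$ distinct heights between $0$ and $d(x)$, two consecutive ones differ by at least 4. Let $\theta$ be the lower of the two, and put
$$X=\{d>\theta\}=\{d\ge\theta+4\}.$$
Then $X$ contains $x$ and contains no vertex of negative excess, so
$$z(X)>\partial\varphi(X).\tag{5.1}$$

If $a\in A$ leaves $X$, then $\gamma_p(a)\le\gamma_{p'}(a)-4\varepsilon$. The inequality $\varphi(a)<\varphi'(a)$ would imply $\gamma_p(a)\ge-\varepsilon$ and $\gamma_{p'}(a)\le2\varepsilon$, which is impossible. So $\varphi\ge\varphi'$ on the arcs leaving $X$. In the same way, $\varphi\le\varphi'$ on the arcs entering $X$. Hence
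$$\partial\varphi(X)\ge\partial\varphi'(X)=z'(X).\tag{5.2}$$

Now define integer-valued functions
$$q(v)=\max\{p(y)/\varepsilon\mid v\in\mathrm{dep}(z,y)\},\qquad q'(v)=\max\{p'(y)/\varepsilon\mid v\in\mathrm{dep}(z',y)\}.$$
Each set $\{q\ge j\}$ is a union of sets $\mathrm{dep}(z,y)$, and is therefore tight for $z$. Likewise each set $\{q'\ge j\}$ is tight for $z'$. Approximate optimality on the exchange arcs gives
$$0\le q-p/\varepsilon\le1,\qquad 0\le q'-p'/\varepsilon\le2.$$
Thus $d-1\le q'-q\le d+2$, and so $X=\{q'-\theta-2>q\}$. Lemma 2.2, applied to $q$ and $q'-\theta-2$, gives $z(X)\le z'(X)$. This contradicts (5.1) and (5.2). □

The bound is attained. The path $t_k,\dots,t_0$ of Theorem 4.5, taken alone with $b(t_0)=-k$, has $k+1$ vertices and an execution that reaches height $3k$.

The count of nonsaturating pushes in the next proof refines that of [7, Lemma 6.7].

**Theorem 5.2:** *On a valid input, Refine with the lexicographic rule and any vertex selection makes at most $12nmC+6n^3$ pushes.*

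Proof: By Theorem 5.1, the relabelings of the two ends of an arc $a\in A$ divide the run into at most $6n$ periods. Within a period, $\gamma_p(a)$ is constant, so $\varphi(a)$ moves in only one direction, in integer steps. Hence there are at most $6nmC$ operations Push1. By Lemma 3.3 and Theorem 5.1, there are at most $3n^3$ saturating operations Push2.

Let $\Phi$ be the number of active vertices that are tails of admissible exchange arcs. Initially $\Phi=0$. A relabeling or a Push1 increases $\Phi$ by at most one. By Lemma 3.2(iii) and (iv), a Push2 creates no new tail of an admissible exchange arc, and the vertex receiving the push is not such a tail. So a Push2 never increases $\Phi$, and a nonsaturating one decreases it. There are therefore at most $3n^2+6nmC$ nonsaturating operations Push2. □

**Corollary 5.3:** *Let $m\ge n\ge8$, $C\ge2$, $mC\ge3n^2$ and $L\ge3n-2$. Consider feasible indexed networks with at most $n$ vertices, at most $m$ arcs (parallel arcs allowed) and capacity bound $C$. Over these networks and all vertex selections, the maximum number of pushes in a call of Refine with the lexicographic rule is $\Theta(nmC)$.*

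Proof: The upper bound is Theorem 5.2. For the lower bound, let $k$ be the largest even integer with $2k+4\le n$, and put $r=\lfloor m/n\rfloor$ and $M=\lfloor C/2\rfloor$. Then $k=\Omega(n)$ and $rM\ge mC/(6n)\ge n/2>k$, so Theorem 4.5 applies. □

## 6. A Rule That Prevents Admissible Cycles

In Theorems 4.1 and 4.4, the harmful push goes to the less recently relabeled of two admissible heads. The move-to-front rule makes the other choice.

For ordinary flows, moving relabeled vertices to the front of a list and selecting the first active vertex is a device from [8]. There the admissible graph is acyclic whichever arcs are chosen. For exchange arcs, acyclicity is kept if the same list also decides which arc receives the push.

**Lemma 6.1:** *Under the move-to-front rule and any vertex selection, every admissible arc $(x,y)$ satisfies $x\prec y$.*

Proof: Initially no arc is admissible. By Lemma 3.2(i) and (ii), relabelings and Push1 preserve the assertion. Suppose that Push2 on $(u,v)$ creates an admissible arc $(w,s)$. By Lemma 3.2(iii), the arc $(w,v)$ was admissible, so $w\prec v$. Also $(u,s)$ was admissible and $s\ne v$, so $v\prec s$ by Lemma 3.3. Hence $w\prec s$. □

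**Lemma 6.2:** *Suppose that the move-to-front rule is used and the first active vertex of the list is always selected. Then, on a valid input, Step 1 of Refine makes $O(n^3+nm)$ pushes and takes $O(n^3h+nm)$ time.*

Proof: There are at most $3n(n-1)$ relabelings. By Lemma 3.3, there are at most $3n(n^2+2m)$ saturating pushes.

By Lemma 6.1, between two consecutive relabelings the first active vertex moves only forward in the list. It moves strictly forward after each nonsaturating push, unless no active vertex remains. Thus each such period contains at most $n$ nonsaturating pushes, and there are at most $3n^3$ in all.

Locating the first active vertex and updating the list and the segments $Q(x)$ take $O(n)$ time per relabeling. There are at most $3n^3$ discards from the segments. Each discard or Push2 needs one exchange capacity computation, if forward and backward arcs to the current head are tried first. By Lemma 3.2(i) and (ii), these arcs need be scanned only once for each height of their tail, which takes $O(nm)$ time in total. □

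**Theorem 6.3:** *Suppose that the network is feasible, $\mathrm B(f)$ is bounded, and an integral base is given. With $L=3n-2$ and the rules of Lemma 6.2, the algorithm of [7] finds a minimum-cost submodular flow in $O((n^3h+nm)\log(n\Gamma))$ time. Without parallel arcs this is $O(n^3h\log(n\Gamma))$.*

Proof: Every submodular flow is $\Gamma$-optimal for $p\equiv0$, so the first input is valid. By Lemma 6.2 and Theorem 5.1, each call ends with an $\varepsilon$-optimal submodular flow, which makes the next input valid. There are $O(\log(n\Gamma))$ calls, and the last flow is optimal by Lemma 3.1.

It remains to carry out Step 0 with $O(n^2)$ exchange capacity computations, which is standard. Number the vertices $v_1,\dots,v_n$ by nonincreasing $p$ and start from the known base $z$. For $i=1,\dots,n-1$ in turn, and for each $j>i$, add $\tilde c(z,v_i,v_j)(\chi_{v_i}-\chi_{v_j})$ to $z$.

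Each such exchange leaves a tight set that contains $v_i$ and avoids $v_j$. It preserves every tight set containing $v_i$, and it does not change $z$ on $v_1,\dots,v_{i-1}$. So after round $i$ we have $\mathrm{dep}(z,v_i)\subseteq\{v_1,\dots,v_i\}$. By induction, all the sets $\{v_1,\dots,v_i\}$ are tight at the end, and $z$ is the greedy base. □
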